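\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[textwidth=5.9in,textheight=8.4in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\Y{\mathbb{Y}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\tu{\tilde{u}}
\def\conv{\operatorname{conv}}
\def\pr{\operatorname{pr}}
\def\dist{\operatorname{dist}}
\title{Stabilizability and the Average Cost Optimality Equation\\ for Linear Systems with Setup Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{The average-cost optimality equation holds for a Markov Decision Process if its discounted relative value functions are dominated and equicontinuous. This paper derives both properties from the problem data for linear systems of any dimension with i.i.d.\ additive noise, which need not have a density. One-step costs are lower semi-continuous, lie within a constant factor of a convex inf-compact function, and satisfy a Lipschitz condition along exponentially decaying modes. For every closed convex action set, domination is shown to be equivalent to stabilizability in the sense of a Lyapunov inequality. Suppose, in addition, that actions have only sign constraints, that all discontinuities of the costs are due to setups, and that the noise leaves no neutral or unstable mode with an equilibrium. Then stabilizability implies equicontinuity, and it is necessary and sufficient for the optimality equation to have a nonnegative continuous integrable solution. The condition on the noise is the weakest one that works for all input matrices and costs. Applications include multi-item, multi-supplier inventory control with backorders, lead times, and joint setup costs, and linear-quadratic control with fixed actuation costs.}
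\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov Decision Process (MDP) with average costs per unit time is usually studied by letting the discount factor increase to $1$. If the discounted relative value functions remain bounded, one obtains the average-cost optimality inequality (ACOI) and a stationary optimal policy; see Sch\"al~\cite{Sch} and Feinberg et al.~\cite{FKZ}. The inequality can be strict (Cavazos-Cadena~\cite{CC}). Feinberg and Liang~\cite{FL} proved that, for weakly continuous transition probabilities, the average-cost optimality equation (ACOE) holds if these functions are also equicontinuous and have an integrable majorant. These conditions concern unknown value functions. In~\cite{FL} they are verified for single-item inventory control by using the $(s,S)$ form of optimal policies. No such description of optimal policies is available for general problems with several items or several suppliers.

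This paper verifies the conditions of~\cite{FL} for linear systems
\begin{equation}\label{dyn}
x_{t+1}=Fx_t+Ga_t-D_{t+1},\qquad x_t\in\R^d,
\end{equation}
without any information about the form of optimal policies. One-step costs are comparable to a convex function, as specified in Assumption~(\textbf{C}), but they may be nonconvex and discontinuous. There are three main results.
\begin{enumerate}[(i)]
\item For an arbitrary closed convex action set, the discounted relative value functions have an integrable majorant, and the average cost is finite, if and only if some policy satisfies a Lyapunov inequality (Theorem~\ref{thm:B}).
\item For problems with setup costs and only sign constraints on actions, under an algebraic nondegeneracy condition on the noise, this stabilizability property is equivalent to the existence of a nonnegative continuous integrable solution to the ACOE (Theorem~\ref{thm:main}).
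\item Continuous solutions exist for all stabilizable problems of this type with given $F$ and integrable $D$ if and only if no neutral or unstable mode of the uncontrolled system has an equilibrium (Theorem~\ref{thm:sharp}). For a single item this is the condition $\PR(D>0)>0$ from~\cite{FL}.
\end{enumerate}
Thus stabilizability plays the same role for problems with setup costs as it does for the algebraic Riccati equation.

Equicontinuity conditions for setwise continuous transition probabilities appear in Hern\'andez-Lerma and Lasserre~\cite[Section 5.5]{HL}, and Feinberg et al.~\cite{FKL} weakened equicontinuity to a one-sided property. For convex value functions, equicontinuity follows from boundedness; see Fern\'andez-Gaucherand et al.~\cite{FAM}. Setup costs destroy convexity. Other routes to the ACOE use geometric ergodicity (Ja\'skiewicz and Nowak~\cite{JN}), Harris recurrence (Costa and Dufour~\cite{CD}), or the strong Feller property and a minorization condition (Arapostathis and Borkar~\cite{AB}). For system~\eqref{dyn} with a general distribution of $D$, these properties are not available.

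In inventory control, Feinberg and Lewis~\cite{FLew} established the ACOI for the cash balance problem, and Huh et al.~\cite{HJN} carried out the vanishing discount analysis for a broad class of single-stage models. Feinberg and Liang~\cite{FL2} extended equicontinuity to a single item with quasiconvex costs and one lead time. Johnson~\cite{Jo} and Kalin~\cite{Ka} studied the structure of optimal policies for several items with one common setup cost. In control engineering, fixed costs arise in event-triggered estimation and sparse control; see, e.g., Xu and Hespanha~\cite{XH} and Nishida and Okano~\cite{NO}. We are not aware of an earlier criterion for the ACOE covering multidimensional systems with setup costs and general noise.

Our proofs compare two copies of the system driven by the same noise, as in~\cite{FL}. The second copy can correct a small discrepancy cheaply only by changing orders for which the first copy already pays a setup cost. The main observation is that these orders suffice: a policy that keeps a noisy system stable must, with positive probability, use enough inputs to control all neutral and unstable modes. The separation arguments are stochastic versions of those used for constrained controllability by Brammer~\cite{Br} and Evans and Murthy~\cite{EM}. The nondegeneracy condition resembles the irreducibility condition of Bougerol and Picard~\cite{BP}, and the oscillation function in Lemma~\ref{lm:osc} is a half-relaxed limit in the sense of Barles and Perthame~\cite{BaP}.

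Section~\ref{sec:model} defines the model and quotes the results we use. Section~\ref{sec:acoi} deals with boundedness and the ACOI, Section~\ref{sec:acoe} with equicontinuity and the ACOE, and Section~\ref{sec:appl} with applications. We do not treat state-dependent action sets or nonlinear dynamics such as lost sales. As in~\cite{FL}, convergence of relative value functions is proved along subsequences.

\section{Model definition}\label{sec:model}

The state space is $\X=\R^d$, and the action set $\A$ is a nonempty closed convex subset of $\R^m$. The dynamics are given by~\eqref{dyn}, where $F$ and $G$ are real matrices and $D,D_1,D_2,\ldots$ are i.i.d.\ random vectors. The columns of $G$ are denoted by $G_j$ and the coordinates of an action by $a^j$. We write $|\cdot|$ for the Euclidean norm and $p\cdot x=p^{\top}x$, also for complex $p$. Let
\[
\X=\X_0\oplus\X_1\oplus\X_2
\]
be the decomposition into the $F$-invariant subspaces corresponding to the eigenvalues with $\lambda=0$, $0<|\lambda|<1$, and $|\lambda|\ge1$. The letter $C$ stands for finite constants, whose values may change. A function is inf-compact if its lower level sets are compact.

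\begin{assumption}[\textbf{C}]
(i) The one-step cost $c:\X\times\A\to\R$ is lower semi-continuous, and $g\le c\le\kappa g$ for a constant $\kappa$ and a continuous convex inf-compact function $g:\X\times\A\to[1,\infty)$.

(ii) There is a constant $L$ such that $c(x+e,a)\le\exp(L|e|)\,c(x,a)$ for all $x\in\X$, $a\in\A$, and $e\in\X_1$.
\end{assumption}

Adding a constant to $c$ does not change the problem, and in applications we do this without mention. Part (ii) is void if all eigenvalues of $F$ are $0$ or $1$, as in inventory models. Part (i) implies that $c$ is inf-compact and bounded on bounded sets. Since a convex inf-compact function grows at least linearly,
\begin{equation}\label{lin}
|x|+|a|\le C\,c(x,a).
\end{equation}

Policies may be randomized and history-dependent. For $\a\in[0,1)$, let
\[
v_\a(x):=\inf_\pi\E^\pi_x\sum_{t=0}^\infty\a^tc(x_t,a_t),\qquad
w(x):=\inf_\pi\limsup_{N\to\infty}\frac1N\,\E^\pi_x\sum_{t=0}^{N-1}c(x_t,a_t).
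\]
A policy is average-cost optimal if it attains $w(x)$ for all $x$. Let $m_\a:=\inf_xv_\a(x)$ and $w_\a:=(1-\a)m_\a$. The discounted relative value function is $u_\a:=v_\a-m_\a$.

\begin{assumption}[\textbf{B}]
$\inf_xw(x)<\infty$, and $\sup_{\a\in[0,1)}u_\a(x)<\infty$ for every $x\in\X$.
\end{assumption}

We call a Borel function $f:\X\to\R$ \emph{integrable} if $\E|f(y-D)|<\infty$ for all $y\in\X$. A \emph{solution to the ACOE} is an integrable function $u$ for which there are a constant $w$ and a stationary policy $\phi$ such that
\begin{equation}\label{acoe}
w+u(x)=\min_{a\in\A}\bigl[c(x,a)+\E u(Fx+Ga-D)\bigr],\qquad x\in\X,
\end{equation}
and the minimum is attained at $a=\phi(x)$.

The transition probability of~\eqref{dyn} is weakly continuous. Therefore, Assumption~(\textbf{C}) implies Assumption~(\textbf{W*}) of~\cite{FKZ}, and the following known results apply.

\begin{theorem}[{\cite[Theorems 2, 4, Corollary 2]{FKZ}; \cite[Theorem 3.2]{FL}}]\label{thm:known}
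Let Assumption~(\textbf{C}) hold.
\begin{enumerate}[(i)]
\item The function $v_\a$ is lower semi-continuous. It is the increasing limit of the finite-horizon values $v_{N,\a}$, which are obtained by value iteration from $v_{0,\a}=0$. It satisfies $v_\a(x)=\min_a[c(x,a)+\a\E v_\a(Fx+Ga-D)]$, and a stationary discount-optimal policy $\phi_\a$ attains this minimum.
\item Let Assumption~(\textbf{B}) hold and $\a_n\uparrow1$. Then $w(x)$ is a constant $w$, and the function $\tu(x):=\liminf_{n\to\infty,\,y\to x}u_{\a_n}(y)$ satisfies the ACOI
\[
w+\tu(x)\ge c(x,\phi(x))+\E\tu(Fx+G\phi(x)-D),\qquad x\in\X,
\]
with some stationary policy $\phi$. Every such policy is average-cost optimal.
\item If, in addition, $\{u_{\a_n}\}$ is equicontinuous and has an integrable majorant, then a subsequence converges, uniformly on compact sets, to a continuous solution to~\eqref{acoe} with this constant $w$.
\end{enumerate}
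\end{theorem}

Stabilizability is understood in the sense of a Foster--Lyapunov inequality.

\begin{assumption}[\textbf{L}]
There are an integrable function $V:\X\to[0,\infty)$, a constant $b$, and a stationary policy $\psi$ such that
\begin{equation}\label{lyap}
c(x,\psi(x))+\E V(Fx+G\psi(x)-D)\le V(x)+b,\qquad x\in\X.
\end{equation}
\end{assumption}

This assumption involves a single policy, which may be far from optimal. It is not affected by bounded changes of $c$, so setup costs can be ignored when it is verified.

\section{Average cost optimality inequality}\label{sec:acoi}

The following theorem holds without any nondegeneracy of the noise and without continuity of costs in actions.

\begin{theorem}\label{thm:B}
Under Assumption~(\textbf{C}), the following statements are equivalent:
\begin{enumerate}[(i)]
\item Assumption~(\textbf{L}) holds;
\item Assumption~(\textbf{B}) holds, and there is a convex integrable function $U$ such that $u_\a\le U$ for all $\a\in[0,1)$.
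\end{enumerate}
In this case, the ACOI holds, and there is a stationary average-cost optimal policy.
\end{theorem}

The proof requires some notation and four lemmas, in which Assumptions~(\textbf{C}) and~(\textbf{L}) are in force.

By a \emph{process} we mean a sequence $(x_t,a_t,D_{t+1})_{t\ge0}$ satisfying~\eqref{dyn} on a probability space with a filtration $(\cF_t)$. Here $(x_t,a_t)\in\X\times\A$ is $\cF_t$-measurable, and $D_{t+1}$ is $\cF_{t+1}$-measurable, independent of $\cF_t$, and distributed as $D$. We write $c_t=c(x_t,a_t)$. A process is \emph{$\a$-optimal} if $x_0$ is nonrandom and $a_t=\phi_\a(x_t)$. It is \emph{stable} if $\limsup_NN^{-1}\sum_{t<N}\E c_t<\infty$.

If a sequence of processes satisfies $\sup_n\E c^n_t<\infty$ for each $t$, then their laws are tight by~\eqref{lin}. Every weak limit is a process with respect to its natural filtration, because~\eqref{dyn} and independence are preserved in the limit. Along the convergent subsequence, $\E c_t\le\liminf_n\E c^n_t$ by lower semi-continuity.

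Under $\psi$, inequality~\eqref{lyap} gives $\E\sum_{t<N}c_t\le V(x_0)+bN$. Hence $w(x)\le b$ and $v_\a\le V+b/(1-\a)$. After increasing $b$ by $V(0)$, we may assume that $0\le w_\a\le b$ for all $\a$. Fix $r>0$ such that
\begin{equation}\label{r}
g(x,a)\le2b\quad\text{implies}\quad|x|\le r,
\end{equation}
and let $\cK:=\{x:|x|\le r+1\}$ and $M_\a:=\sup_{x\in\cK}u_\a(x)$.

For every process and every a.s.\ finite stopping time $\tau$,
\begin{equation}\label{dp}
u_\a(x_0)\le\E\Bigl[\sum_{t<\tau}\a^t(c_t-w_\a)+\a^\tau u_\a(x_\tau)\Bigm|\cF_0\Bigr].
\end{equation}
To see this, stop the nonnegative submartingale $\sum_{s<t}\a^sc_s+\a^tv_{N-t,\a}(x_t)$, $t\le N$, at $\tau\wedge N$, bound the finite-horizon value at time $\tau$ by $v_\a$, let $N\to\infty$, and subtract $m_\a$. For an $\a$-optimal process and a bounded $\tau$, \eqref{dp} is an equality. In particular, for such a process,
\begin{equation}\label{opt}
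\E\sum_{t<N}\a^tc_t+\a^N\E u_\a(x_N)\le u_\a(x_0)+bN.
\end{equation}

For $f:\X\to[0,\infty)$, let $\conv f(x)$ be the infimum of $\sum_i\mu_if(z_i)$ over all finite convex combinations $x=\sum_i\mu_iz_i$. This function is convex, continuous, and at most $f$. A convex function attains its maximum over a cube at a vertex, so every nonnegative convex integrable function $U$ satisfies
\begin{equation}\label{dom}
\E\sup_{|y|\le R}U(y-D)<\infty,\qquad R>0.
\end{equation}

\begin{lemma}\label{lm:mix}
(i) $v_\a\le\kappa\conv v_\a$. In particular, $M_\a\le C/(1-\a)$.

(ii) If a Borel function $V:\X\to[0,\infty)$ satisfies~\eqref{lyap} with the constant $b$ and some stationary policy, then $u_\a\le2\kappa\conv V+M_\a$.
\end{lemma}

\begin{proof}
Let $x=\sum_i\mu_iz_i$. Consider processes that start at the points $z_i$, are driven by the same noise, and have costs $c^i_t$. Their convex combination $(x_t,a_t)$ is a process starting at $x$. With $\bar c_t:=\sum_i\mu_ic^i_t$, Assumption~(\textbf{C}) gives
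\[
g(x_t,a_t)\le\bar c_t,\qquad c_t\le\kappa\bar c_t.
\]
Choosing $\a$-optimal processes yields the first claim in (i). The second follows from $\conv v_\a\le\conv V+b/(1-\a)$.

For (ii), let all the processes follow the policy from~\eqref{lyap}, and let $\tau$ be the first time at which $\bar c_t\le2b$. Then, for every $N$,
\[
\frac12\,\E\sum_{t<\tau\wedge N}\bar c_t\le\E\sum_{t<\tau\wedge N}(\bar c_t-b)\le\sum_i\mu_iV(z_i),
\]
where the first inequality follows from the definition of $\tau$ and the second from~\eqref{lyap}. Thus $\tau<\infty$ a.s., and $x_\tau\in\cK$ by~\eqref{r}. Now~\eqref{dp} gives $u_\a(x)\le2\kappa\sum_i\mu_iV(z_i)+M_\a$.
\end{proof}

\begin{lemma}\label{lm:stable}
For each $R>0$ there is a constant $C$ such that
\[
u_\a(x+e)\le u_\a(x)+C|e|(1+u_\a(x))
\]
for all $\a\in[0,1)$, $x\in\X$, and $e\in\X_1$ with $|e|\le R$.
\end{lemma}

\begin{proof}
Start at $x+e$ and use the actions of the $\a$-optimal process starting at $x$. The states differ by $F^te\in\X_1$, and $|F^te|\le C\nu^t|e|$ for some $\nu<1$. By Assumption~(\textbf{C})(ii), the additional cost at time $t$ is at most $C\nu^t|e|c_t$. By~\eqref{opt}, $\a^t\E c_t\le u_\a(x)+b(t+1)$. It remains to sum over $t$.
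\end{proof}

Discrepancies in the neutral and unstable modes must be removed by actions. Let $\Y:=(\X_0\oplus\X_1)^\perp$, and let $\pr$ be the orthogonal projection onto $\Y$. The space $\Y$ is the $F^\top$-invariant subspace corresponding to $|\lambda|\ge1$. For $p\in\Y$, put
\[
p_t:=(F^\top|_\Y)^{-t}p,\qquad t=0,1,\ldots.
\]
Then every process satisfies
\begin{equation}\label{adj}
p_T\cdot x_T=p\cdot x_0+\sum_{t<T}p_{t+1}\cdot(Ga_t-D_{t+1}).
\end{equation}
Define the linear map $\Lambda_T:(\R^m)^T\to\Y$ by $p\cdot\Lambda_T(\beta)=\sum_{t<T}p_{t+1}\cdot G\beta_t$ for all $p\in\Y$.

Consider two processes with the same noise whose states differ by $e_t$. Suppose that their actions differ by $\beta_t$ for $t<T$ and coincide afterwards. If $\Lambda_T(\beta)=-\pr e_0$, then~\eqref{adj} shows that $e_T$ is orthogonal to $\Y$. Since $F^d\X_0=\{0\}$,
\begin{equation}\label{merge}
\Lambda_T(\beta)=-\pr e_0\quad\text{implies}\quad e_t\in\X_1\ \text{ for all }t\ge T+d.
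\end{equation}

For $\rho\ge1$, let $\Y_\rho$ be the span of the real and imaginary parts of the eigenvectors of $F^\top$ with $|\lambda|=\rho$. On $\Y_\rho$ the map $F^\top/\rho$ is an isometry for a suitable norm. Let $\cP:=\bigcup_{\rho\ge1}\Y_\rho$, which is a finite union of subspaces. The sequence $(p_t)$ is bounded for $p\in\cP$.

For an arbitrary $p\in\Y\setminus\{0\}$, the Jordan form gives $p_t=t^k\rho^{-t}(q_t+o(1))$ for some $k\ge0$ and $\rho\ge1$, where $q_t\in\Y_\rho$ and $|q_t|$ is bounded away from $0$ and $\infty$. Consequently,
\begin{equation}\label{jordan}
\dist(p_t/|p_t|,\cP)\to0,\quad\text{and either }\sup_t|p_t|<\infty\text{ or }|p_t|\to\infty.
\end{equation}
The next lemma reduces the analysis to vectors $p\in\cP$.

\begin{lemma}\label{lm:shift}
Let $\gamma:\Y\times\A\to[0,\infty]$ be lower semi-continuous and positively homogeneous in the first argument. Suppose that for some stable process there is, almost surely, a nonzero $p\in\Y$ with $\gamma(p_{t+1},a_t)/|p_{t+1}|\to0$. Then for some stable process there is, almost surely, a nonzero $p\in\cP$ with $\gamma(p_{t+1},a_t)=0$ for all $t$. In both statements, $p$ may depend on the trajectory.
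\end{lemma}

\begin{proof}
Consider the functions
\[
\chi_N(a_0,\ldots,a_{N-1}):=1\wedge\min_{q\in\Y,\,|q|=1}\Bigl[\dist(q,\cP)+\sum_{t<N}\gamma\bigl((F^\top|_\Y)^{-t-1}q,a_t\bigr)\Bigr].
\]
They are lower semi-continuous because the minimum is over a compact set. For fixed $t$, the ratio $|p_{s+t+1}|/|p_s|$ is bounded in $s$. Taking $q=p_s/|p_s|$ and using~\eqref{jordan}, we obtain $\chi_N(a_s,\ldots,a_{s+N-1})\to0$ a.s.\ as $s\to\infty$.

Shift the given process by an independent random time, uniformly distributed on $\{0,\ldots,n-1\}$. For each $t$, the upper limit in $n$ of the expected cost at time $t$ is at most the average cost of the given process. Hence a subsequence of the shifted processes converges weakly to a stable process. For the limit, $\E\chi_N=0$ for all $N$ by lower semi-continuity. Thus, almost surely, the sets of unit vectors $p\in\cP$ with $\gamma(p_{t+1},a_t)=0$ for $t<N$ are nonempty. They are compact and decreasing in $N$, so they have a common point.
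\end{proof}

\begin{lemma}\label{lm:steer}
For every stable process and every $R>0$ there is $T$ such that, with positive probability, the ball $\{y\in\Y:|y|\le R\}$ lies in the interior, relative to $\Y$, of
\[
\cS_T:=\Lambda_T\bigl((\A-a_0)\times\cdots\times(\A-a_{T-1})\bigr).
\]
\end{lemma}

\begin{proof}
Let $\gamma(p,a):=\sup_{a'\in\A}p\cdot G(a'-a)$ and $\Gamma(p):=\sum_{t\ge0}\gamma(p_{t+1},a_t)$. We first show that, for every stable process, almost surely
\begin{equation}\label{nop}
\text{there is no }p\in\Y\setminus\{0\}\text{ with }\Gamma(p)<\infty\text{ and }\sup_t|p_t|<\infty.
\end{equation}
For $z\in\X$, let $(z_t)$ be the trajectory that starts at $z$, follows $\psi$, and is driven by the same noise. Put $\ell(z):=\liminf_t|z_t-x_t|$. The average cost of $\psi$ is at most $b$ for every $z$. Hence~\eqref{lin} and Fatou's lemma give $\E\ell(z)\le C$ with $C$ independent of $z$. By Fatou's lemma again,
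\begin{equation}\label{far}
\liminf_{k\to\infty}\ \sum_{z\in\{-k,k\}^d}\ell(z)<\infty\qquad\text{a.s.}
\end{equation}
On the other hand, \eqref{adj} gives $p_t\cdot(z_t-x_t)\le p\cdot(z-x_0)+\Gamma(p)$. So, if a vector $p$ as in~\eqref{nop} exists, then for a suitable vertex $z\in\{-k,k\}^d$,
\[
\ell(z)\sup_t|p_t|\ge k|p|+p\cdot x_0-\Gamma(p).
\]
This is incompatible with~\eqref{far}, and~\eqref{nop} is proved.

The sets $\cS_T$ are convex and increasing. If their union is $\Y$, then one of them contains the vertices of a cube in $\Y$ that has the given ball in its interior. Suppose that the lemma is false. Then, almost surely, the union is a proper convex subset of $\Y$, and so it lies in a half-space. This means that $\Gamma(p)<\infty$ for some $p\ne0$. By~\eqref{nop} and~\eqref{jordan}, $|p_t|\to\infty$. Therefore Lemma~\ref{lm:shift} applies, and it produces a stable process violating~\eqref{nop}.
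\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
If (ii) holds, then Theorem~\ref{thm:known}(ii) gives the last assertion, and it gives~\eqref{lyap} with $V=\tu\le U$. Let (i) hold. By Lemma~\ref{lm:mix}(ii), it is enough to prove that $M:=\sup_\a M_\a<\infty$, since then one can take $U=2\kappa\conv V+M$.

Suppose that $M_{\a_n}\to\infty$. By Lemma~\ref{lm:mix}(i), $\a_n\to1$. The function $v_{\a_n}$ is inf-compact, so it has a minimizer $z_n$. The discounted optimality equation gives $c(z_n,\phi_{\a_n}(z_n))\le w_{\a_n}\le b$, and hence $|z_n|\le r$. Let $(x^n_t,a^n_t)$ be the $\a_n$-optimal process starting at $z_n$. By~\eqref{opt}, after passing to a subsequence, these processes converge weakly to a stable process.

Apply Lemma~\ref{lm:steer} to the limit with $R=2r+1$, and put $N:=T+d$. Choose a point $(\bar x_t,\bar a_t)_{t<N}$ in the support of the limiting law of $(x_t,a_t)_{t<N}$ for which the inclusion in that lemma holds. The ball lies in a polytope contained in the interior of $\cS_T$. A linear map takes the relative interior of a convex set onto the relative interior of its image~\cite[Theorem 6.6]{Ro}. We apply this to the vertices of the polytope and take convex combinations. As a result, there is a compact subset $B$ of the relative interior of $\A$ such that each $e$ with $|e|\le2r+1$ admits $\beta(e)$ with
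\[
\Lambda_T(\beta(e))=-\pr e,\qquad\bar a_t+\beta_t(e)\in B,\quad t<T.
\]
Put $\beta_t(e):=0$ for $t\ge T$. By the choice of $B$, there is $\delta>0$, independent of $e$, such that $a+\beta_t(e)\in\A$ whenever $a\in\A$ and $|a-\bar a_t|<\delta$.

Let $\sigma$ be the first $t<N$ with $|(x^n_t,a^n_t)-(\bar x_t,\bar a_t)|\ge\delta$, and let $\sigma:=N$ if there is none. By weak convergence, there is $\eta>0$ such that $\PR(\sigma=N)\ge\eta$ for all large $n$.

Fix $y\in\cK$. Let $(y_t)$ start at $y$, be driven by the noise of the $n$th process, and use the actions $a^n_t+\beta_t(y-z_n)$ before time $\sigma$. The constants below do not depend on $n$ or $y$. Before time $\sigma$, the states and actions of this process are bounded. So its costs are bounded, and $\E\conv V(y_\sigma)\le C$ by~\eqref{dom}. Furthermore,
\[
u_{\a_n}(y_\sigma)\le
\begin{cases}
2\kappa\conv V(y_\sigma)+M_{\a_n},&\text{if }\sigma<N,\\
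C(1+u_{\a_n}(x^n_N)),&\text{if }\sigma=N,
\end{cases}
\]
where the first bound is Lemma~\ref{lm:mix}(ii) and the second follows from~\eqref{merge} and Lemma~\ref{lm:stable}. By~\eqref{opt}, $\a_n^N\E u_{\a_n}(x^n_N)\le bN$. Thus~\eqref{dp} gives
\[
u_{\a_n}(y)\le C+(1-\eta)M_{\a_n},\qquad y\in\cK.
\]
Hence $M_{\a_n}\le C/\eta$, which is a contradiction.
\end{proof}

\section{Average cost optimality equation}\label{sec:acoe}

Let $J(a):=\{j:a^j\ne0\}$ be the set of inputs used by an action $a$. The next assumption describes problems with setup costs.

\begin{assumption}[\textbf{S}]
The set $\A$ is a product of $m$ factors, each equal to $\R$ or $[0,\infty)$. For each $J\subseteq\{1,\ldots,m\}$ there is a continuous function $c_J:\X\times\A\to\R$ such that $c(x,a)=c_J(x,a)$ whenever $J(a)=J$.
\end{assumption}

The basic example is the sum of a continuous function and a setup cost $K(J(a))$. Such a sum is lower semi-continuous if the set function $K$ is nondecreasing.

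\begin{definition}\label{def:eq}
A complex eigenvector $p$ of $F^\top$ with an eigenvalue $\lambda$, $|\lambda|\ge1$, is called an equilibrium mode of $(F,D)$ if $\lambda z-p\cdot D=z$ a.s.\ for some $z\in\mathbb C$.
\end{definition}

In other words, if the uncontrolled system starts with $p\cdot x_0=z$, then $p\cdot x_t=z$ forever. If there are no equilibrium modes, then the following assumption holds for every $G$, with $p'=p$.

\begin{assumption}[\textbf{N}]
(i) Every equilibrium mode has the eigenvalue $\lambda=1$.

(ii) For each real $p\ne0$ with $F^\top p=p$, there is a real $p'$ such that $F^\top p'=p'$, $\PR(p'\cdot D\ne0)>0$, and $p'\cdot G_j=0$ whenever $p\cdot G_j=0$.
\end{assumption}

The possibility that $p'\ne p$ is included to cover linearly dependent demands for different items. The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Under Assumptions~(\textbf{C}), (\textbf{S}), and~(\textbf{N}), the following statements are equivalent:
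\begin{enumerate}[(i)]
\item Assumption~(\textbf{L}) holds;
\item Assumption~(\textbf{B}) holds, the functions $u_\a$ have a common integrable majorant, and $\{u_{\a_n}\}$ is equicontinuous for every sequence $\a_n\uparrow1$;
\item the ACOE has a nonnegative continuous solution.
\end{enumerate}
In this case, every sequence $\a_n\uparrow1$ has a subsequence along which $u_{\a_n}$ converges, uniformly on compact sets, to such a solution $u$. For this solution, the constant $w$ in~\eqref{acoe} is the optimal average cost for all initial states, and every stationary policy attaining the minimum is average-cost optimal.
\end{theorem}

We begin with three lemmas, in which Assumptions~(\textbf{C}), (\textbf{S}), (\textbf{N}), and~(\textbf{L}) are in force. The constant $M=\sup_\a M_\a$ and the convex majorant $U$ are those of Theorem~\ref{thm:B}.

We use the Kolmogorov--Rogozin inequality; see Esseen~\cite{Es}. Let $Q(\xi,\epsilon):=\sup_s\PR(s\le\xi\le s+\epsilon)$. Then, for independent real random variables $\xi_i$ and $\epsilon>0$,
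\begin{equation}\label{kr}
Q\Bigl(\sum_{i=1}^t\xi_i,\epsilon\Bigr)\le C\Bigl(\sum_{i=1}^t\bigl(1-Q(\xi_i,\epsilon)\bigr)\Bigr)^{-1/2},
\end{equation}
where $C$ is an absolute constant. The first lemma states that the inputs actually used by a stable process control all neutral and unstable modes with positive probability.

\begin{lemma}\label{lm:flex}
For every stable process there is $T$ such that, with positive probability, $\Lambda_T$ maps the subspace $\{\beta:J(\beta_t)\subseteq J(a_t),\ t<T\}$ onto $\Y$.
\end{lemma}

\begin{proof}
Suppose the contrary. The images form an increasing sequence of subspaces, so almost surely some $p\in\Y\setminus\{0\}$ is orthogonal to all of them. That is,
\begin{equation}\label{rigid}
p_{t+1}\cdot G_j=0\qquad\text{for all }t\ge0\text{ and }j\in J(a_t).
\end{equation}
Apply Lemma~\ref{lm:shift} with $\gamma(p,a)=\sum_j|a^j|\,|p\cdot G_j|$. We obtain a stable process and a number $\rho\ge1$ such that, with positive probability, \eqref{rigid} has a nonzero solution in $\Y_\rho$.

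The space of solutions in $\Y_\rho$ is defined by finitely many equations from the fixed countable family $\{p_{t+1}\cdot G_j=0\}_{t,j}$. So this random subspace takes only countably many values. Therefore, there are a \emph{nonrandom} $p\in\Y_\rho\setminus\{0\}$ and an event $\Omega_0$ of positive probability on which~\eqref{rigid} holds. Put $q_t:=\rho^tp_t$. This sequence is an orbit of an isometry of $\Y_\rho$. By~\eqref{adj}, on $\Omega_0$,
\begin{equation}\label{free}
q_t\cdot x_t=\zeta_t:=\rho^tp\cdot x_0-\sum_{i=1}^t\rho^{t-i}q_i\cdot D_i,\qquad t\ge0.
\end{equation}
If $|\zeta_t|\to\infty$ in probability, then $\E|x_t|\to\infty$, because $(q_t)$ is bounded and $\PR(\Omega_0)>0$. By~\eqref{lin}, this contradicts stability. We consider two cases.

\emph{Case 1: $q_k\cdot D$ is not a.s.\ constant for some $k\ge1$.} The support of $D$ contains two points with different scalar products with $q_k$. Considering small balls around them, we find $\epsilon>0$ such that $Q(q\cdot D,\epsilon)\le1-\epsilon$ for all $q$ in a neighborhood of $q_k$. An orbit of a linear isometry of a finite-dimensional space returns to this neighborhood infinitely often. Multiplication by $\rho^{t-i}\ge1$ does not increase $Q(\cdot,\epsilon)$, and $x_0$ is independent of $(D_i)$. Hence~\eqref{kr} gives $Q(\zeta_t,\epsilon)\to0$, and $|\zeta_t|\to\infty$ in probability.

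\emph{Case 2: $q_k\cdot D$ is a.s.\ constant for all $k\ge1$.} The span $W\subseteq\Y_\rho$ of these vectors is invariant under $(F^\top|_\Y)^{-1}$. Hence it is invariant under $F^\top$ and contains $p$. An eigenvector in $W+iW$ with $\lambda\ne1$ would be an equilibrium mode, which is excluded by Assumption~(\textbf{N})(i). Since $F^\top$ is diagonalizable on $W+iW$, we have $F^\top p=p$ and $\rho=1$.

The vector $p'$ from Assumption~(\textbf{N})(ii) also satisfies~\eqref{rigid} on $\Omega_0$. So~\eqref{free} holds with $p$ and all $q_t$ replaced by $p'$. Now $\zeta_t$ is a random walk whose increments are not a.s.\ zero. If they are constant, then $|\zeta_t|\to\infty$. Otherwise, $|\zeta_t|\to\infty$ in probability by~\eqref{kr}.
\end{proof}

\begin{lemma}\label{lm:cont}
The function $v_\a$ is continuous for each $\a\in[0,1)$.
\end{lemma}

\begin{proof}
Only upper semi-continuity has to be proved. Let $y_n\to x$, and let $(x_t,a_t)$ be the $\a$-optimal process starting at $x$. Let $\sigma$ be the first $t$ such that $t\ge R$ or $|(x_t,a_t)|>R$. Use the same actions from the initial state $y_n$, so that the states are $x_t+F^t(y_n-x)$. Then
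\[
\limsup_nv_\a(y_n)\le\E\Bigl[\sum_{t<\sigma}\a^tc_t+\kappa\a^\sigma\conv v_\a(x_\sigma)\Bigr]\le v_\a(x)+\kappa\,\E\sum_{t\ge\sigma}\a^tc_t.
\]
The first inequality follows from~\eqref{dp}, Lemma~\ref{lm:mix}(i), Assumption~(\textbf{S}), and dominated convergence, which applies by~\eqref{dom} and $\conv v_\a\le U+m_\a$. The second follows from $\conv v_\a\le v_\a$ and the optimality of the process. The last term tends to $0$ as $R\to\infty$.
\end{proof}

\begin{lemma}\label{lm:osc}
For all $x\in\X$,
\[
\theta(x):=\inf_{\delta>0}\,\sup\bigl\{u_\a(y)-u_\a(z):\ \a>1-\delta,\ |y-x|<\delta,\ |z-x|<\delta\bigr\}=0.
\]
\end{lemma}

\begin{proof}
The idea is as follows. A process starting at $y$ copies an optimal process starting at a nearby point $z$ and slightly changes its nonzero inputs. By Lemma~\ref{lm:flex}, the discrepancy is removed with positive probability at a negligible cost. Otherwise it is still small when the processes return to $\cK$. So the maximal oscillation on $\cK$ is at most a fraction of itself.

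The function $\theta$ is upper semi-continuous, and $0\le\theta\le U$. Let $\theta^*:=\max_\cK\theta$. It suffices to find, for each $x\in\X$, a number $\eta>0$ such that
\begin{equation}\label{goal}
\theta(x)\le(1-\eta)\theta^*.
\end{equation}
Indeed, \eqref{goal} at a maximizer gives $\theta^*=0$, and then it gives $\theta\equiv0$.

\emph{Step 1: the limiting process.} Choose $\a_n\to1$, $y_n\to x$, and $z_n\to x$ with $u_{\a_n}(y_n)-u_{\a_n}(z_n)\to\theta(x)$. Let $(x^n_t,a^n_t,D^n_{t+1})$ be the $\a_n$-optimal process starting at $z_n$. Since $u_{\a_n}(z_n)\le U(z_n)\le C$, \eqref{opt} shows that a subsequence converges weakly to a stable process $(x_t,a_t,D_{t+1})$. By Skorokhod's representation theorem, we may assume that the convergence is almost sure. Each process is considered with its own natural filtration.

By Lemma~\ref{lm:flex}, there are $T$, nonrandom sets $J_0,\ldots,J_{T-1}$, and $\delta>0$ such that $\Lambda_T$ maps $\{\beta:J(\beta_t)\subseteq J_t,\ t<T\}$ onto $\Y$ and the event
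\[
O:=\{|a^j_t|>\delta\text{ for all }t<T,\ j\in J_t\}
\]
has probability $\eta>0$. Choose a linear map $e\mapsto\beta(e)$ with $J(\beta_t(e))\subseteq J_t$ and $\Lambda_T(\beta(e))=-\pr e$. Put $N:=T+d$.

\emph{Step 2: the second process.} Let $(y^n_t)$ start at $y_n$ and be driven by $(D^n_t)$. It uses the action $a^n_t+\beta_t(y_n-z_n)$ if $t<T$ and $|(a^n_t)^j|>\delta$ for all $j\in J_t$. In all other cases it uses $a^n_t$. For large $n$, these actions belong to $\A$ and use exactly the inputs $J(a^n_t)$. For each $t$, the states and actions of the two processes differ by at most $C_t|y_n-z_n|$, where $C_t$ is nonrandom. Almost surely on $O$, for all large $n$, all the corrections are made. Then~\eqref{merge} gives
\begin{equation}\label{onO}
y^n_t-x^n_t\in\X_1,\qquad t\ge N.
\end{equation}

\emph{Step 3: the return to $\cK$.} Choose $r'\in(r,r+1)$ with $\PR(|x_t|=r')=0$ for all $t$. Let $\tau$ be the first $t\ge N$ with $|x_t|\le r'$, and define $\tau_n$ in the same way for $(x^n_t)$. By~\eqref{r}, $c^n_t>2b$ for $N\le t<\tau_n$. Hence the equality in~\eqref{dp} gives, for every $k$,
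\[
\frac12\,\E\sum_{t<\tau_n\wedge k}\a_n^tc^n_t\le u_{\a_n}(z_n)+bN\le C.
\]
Since $\tau_n\wedge k\to\tau\wedge k$ a.s., Fatou's lemma and monotone convergence show that
\begin{equation}\label{Z}
Z:=\sum_{t<\tau}c_t\quad\text{satisfies}\quad\E Z<\infty.
\end{equation}
In particular, $\tau<\infty$ a.s.

\emph{Step 4: comparison of costs.} Take $R$ with $\PR(|(x_t,a_t)|=R)=0$ for all $t$. Let $\sigma$ be the first $t$ such that $t=\tau$, or $t\ge R$, or $|(x_t,a_t)|>R$. Define $\sigma_n$ in the same way for the $n$th optimal process. Almost surely, $\sigma_n=\sigma$ for all large $n$.

Apply~\eqref{dp} at time $\sigma_n$, as an inequality to $(y^n_t)$ and as an equality to $(x^n_t)$. The functions $c_J$ are uniformly continuous on bounded sets. So, by Step 2, the difference of the costs before time $\sigma_n$ tends to $0$ uniformly. Therefore,
\[
\theta(x)\le\limsup_n\E\Delta_n,\qquad\Delta_n:=\bigl(u_{\a_n}(y^n_{\sigma_n})-u_{\a_n}(x^n_{\sigma_n})\bigr)^+.
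\]
For some $R'$ independent of $n$,
\[
\Delta_n\le U(y_n)+\sum_{1\le t\le R+1}\ \sup_{|y|\le R'}U(y-D^n_t).
\]
By~\eqref{dom}, the sequence $(\Delta_n)$ is uniformly integrable.

Both $x^n_{\sigma_n}$ and $y^n_{\sigma_n}$ converge to $x_\sigma$, so $\limsup_n\Delta_n\le\theta(x_\sigma)$ a.s. On $\{\sigma=\tau\}$, we have $\theta(x_\sigma)\le\theta^*$. On $\{\sigma=\tau\}\cap O$, we have $\Delta_n\to0$ by~\eqref{onO}, Lemma~\ref{lm:stable}, and $u_\a\le U$. Fatou's lemma for uniformly integrable sequences gives
\begin{equation}\label{almost}
\theta(x)\le(1-\eta)\theta^*+\E\bigl[\theta(x_\sigma)I_{\{\sigma<\tau\}}\bigr].
\end{equation}

\emph{Step 5: the remainder.} Let $\tu$ be a function from Theorem~\ref{thm:known}(ii). It satisfies~\eqref{lyap} because $w\le b$. By Lemma~\ref{lm:mix}(ii), $0\le u_\a\le2\kappa\conv\tu+M$, and the right-hand side is continuous. Hence $\theta\le2\kappa\tu+M$.

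Now apply~\eqref{dp} to the limiting process between the times $\sigma$ and $\tau$. This gives $u_\a(x_\sigma)\le\E[Z\,|\,\cF_\sigma]+M$ a.s.\ for each $\a$, and therefore the same bound holds for $\tu(x_\sigma)$. Thus the last term in~\eqref{almost} is at most
\[
\E\bigl[(2\kappa Z+(2\kappa+1)M)I_{\{\sigma<\tau\}}\bigr].
\]
As $R\to\infty$, $\PR(\sigma<\tau)\to0$, and this expectation tends to $0$ by~\eqref{Z}. This proves~\eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let (i) hold. Theorem~\ref{thm:B} gives Assumption~(\textbf{B}) and the majorant. Fix $\a_n\uparrow1$, $x\in\X$, and $\epsilon>0$. By Lemma~\ref{lm:osc}, there is a neighborhood of $x$ on which $|u_{\a_n}(\cdot)-u_{\a_n}(x)|<\epsilon$ for all but finitely many $n$. By Lemma~\ref{lm:cont}, a smaller neighborhood works for all $n$. This proves (ii).

By Theorem~\ref{thm:known}, (ii) implies (iii) and the final assertions. Lastly, a nonnegative solution to the ACOE satisfies~\eqref{lyap} with $b=w$, so (iii) implies (i).
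\end{proof}

For a single item, ordering and not ordering are both optimal at the reorder point~\cite{FL}. Continuity gives the following multidimensional version of this fact.

\begin{corollary}\label{cor:two}
Let Assumptions~(\textbf{C}), (\textbf{S}), (\textbf{N}), and~(\textbf{L}) hold, and let $c_J(x,0)>c_\emptyset(x,0)$ for all $x$ and $J\ne\emptyset$. For a limit $u$ from Theorem~\ref{thm:main}, let $X^0$ be the set of states at which $a=0$ attains the minimum in~\eqref{acoe}. Then $X^0$ is closed, and at each of its boundary points some nonzero action also attains the minimum.
\end{corollary}

\begin{proof}
By~\eqref{dom}, $\E u(y-D)$ is continuous in $y$. So $X^0$ is closed. Let $x_n\to x\in X^0$ with $x_n\notin X^0$, and let $a_n\ne0$ be minimizers at $x_n$. They are bounded because $c(x_n,a_n)\le w+u(x_n)$. Along a subsequence, $a_n\to a$ and $J(a_n)=J\ne\emptyset$. Then $w+u(x)=c_J(x,a)+\E u(Fx+Ga-D)$. If $a=0$, this contradicts $c_J(x,0)>c(x,0)$. Thus $a\ne0$, and $a$ is a minimizer since $c(x,a)\le c_J(x,a)$ by lower semi-continuity.
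\end{proof}

The next theorem shows that the absence of equilibrium modes is the exact condition on the pair $(F,D)$.

\begin{theorem}\label{thm:sharp}
Let $F$ and $D$ be given, with $\E|D|<\infty$. The ACOE has a continuous solution for all $G$, $\A$, and $c$ satisfying Assumptions~(\textbf{C}), (\textbf{S}), and~(\textbf{L}) if and only if $(F,D)$ has no equilibrium modes.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, let $p$, $\lambda$, and $z$ be as in Definition~\ref{def:eq}. If $\lambda$ is real, we may take $p$ and $z$ real. Otherwise, $x\mapsto p\cdot x$ maps $\X$ onto $\mathbb C$. In both cases there is $y^*\in\X$ with $p\cdot y^*=\lambda z$.

Let $\A=\R^d$. Let $G$ be an invertible matrix whose first columns form a basis of $\{x\in\X:p\cdot x=0\}$, so that the condition $p\cdot Ga\ne0$ depends only on $J(a)$. Put
\[
c(x,a):=1+|x|+2|Fx+Ga-y^*|+I_{\{p\cdot Ga\ne0\}}.
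\]
Assumptions~(\textbf{C}) and~(\textbf{S}) hold. So does Assumption~(\textbf{L}), with $V(x)=|x|$ and $\psi(x)=G^{-1}(y^*-Fx)$.

Let $u$ be any solution to the ACOE. Put $f(x):=u(x)-|x|$ and $\epsilon:=w-1-\E|y^*-D|$. In terms of $y=Fx+Ga$, equation~\eqref{acoe} reads
\[
\epsilon+f(x)=\min_y\bigl[\Phi(y)+I_{\{p\cdot y\ne\lambda p\cdot x\}}\bigr],
\]
where $\Phi(y):=2|y-y^*|+\E|y-D|-\E|y^*-D|+\E f(y-D)$. Thus $f(x)=f_0(p\cdot x-z)$ for some function $f_0$, and $\mu\le\epsilon+f_0\le\mu+1$ with $\mu:=\inf\Phi$. Since $p\cdot D=(\lambda-1)z$,
\[
\Phi(y)\ge|y-y^*|+f_0(p\cdot y-\lambda z),\qquad\Phi(y^*)=f_0(0).
\]
The first relation gives $\mu\ge\inf f_0\ge\mu-\epsilon$, and the second gives $\epsilon+f_0(0)\le f_0(0)$. Hence $\epsilon=0$ and $\inf f_0=\mu$.

Suppose that $f_0(\zeta)<\mu+1$ for some $\zeta\ne0$. Then the indicator vanishes at the minimizer, and $f_0(\zeta)\ge|\lambda\zeta|/|p|+f_0(\lambda\zeta)$. Since $|\lambda|\ge1$, iterating this inequality contradicts the boundedness of $f_0$. Therefore $f_0(\zeta)=\mu+1$ for $\zeta\ne0$, while $f_0(0)=\mu$. So $u$ is discontinuous.
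\end{proof}

The same computation shows that Assumption~(\textbf{S}) cannot be omitted from Theorem~\ref{thm:main}. Take $\X=\A=\R$, $F=G=1$, $D\equiv1$, and $c(x,a)=1+|x|+2|x+a-1|+I_{\{a\ne1\}}$. Assumptions~(\textbf{C}), (\textbf{N}), and~(\textbf{L}) hold. However, in terms of the action $a-1$, this is the problem from the above proof with $D\equiv0$.

\section{Inventory control and linear-quadratic problems}\label{sec:appl}

Throughout this section, $K$ is a nondecreasing set function on $\{1,\ldots,m\}$ with $K(\emptyset)=0$.

Consider a periodic-review system with finitely many items $i$ and with backorders. It has the following parameters.
\begin{enumerate}
\item There are $m$ supply options, at least one for each item. Option $j$ delivers any amount $a^j\ge0$ of item $i(j)$ after a lead time $\ell_j\in\{0,\ldots,\ell\}$ at a unit cost $\bar c_j>0$.
\item Using the set of options $J$ in a period costs $K(J)$.
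\item The holding/backordering cost $h_i:\R\to[0,\infty)$ is convex, and $h_i(y)\to\infty$ as $|y|\to\infty$.
\item Demand vectors are i.i.d.\ and nonnegative, with arbitrary dependence between items. For each $i$, $\PR(D^i>0)>0$ and $\E h_i(y-S^i)<\infty$ for all $y$, where $S^i:=D^i_1+\cdots+D^i_{\ell+1}$.
\end{enumerate}
The state consists of the net inventories $I^i$ and the amounts $q^{i,k}\ge0$ due in $k=0,\ldots,\ell-1$ periods. Let $q^{i,\ell}:=0$, and let $a^{i,k}$ be the total order of item $i$ with lead time $k$. Then
\begin{gather*}
I^i_{t+1}=I^i_t+q^{i,0}_t+a^{i,0}_t-D^i_{t+1},\qquad q^{i,k}_{t+1}=q^{i,k+1}_t+a^{i,k+1}_t,\quad k<\ell,\\
c(x,a)=K(J(a))+\sum_j\bar c_ja^j+\sum_i\E h_i(I^i+q^{i,0}+a^{i,0}-D^i).
\end{gather*}
This model includes joint replenishment with major and minor setup costs and dual sourcing with setup costs. For one item, one option, and $\ell=0$, it is the real-valued model of~\cite{FL} under the same assumptions.

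\begin{theorem}\label{thm:inv}
For this inventory control problem, the optimal average cost is a constant $w$, and the ACOE with this constant has a continuous solution for which every stationary policy attaining the minimum is average-cost optimal.
\end{theorem}

\begin{proof}
We first make the cost inf-compact by charging a part of the unit costs while orders are in transit. Choose $\eta>0$ with $\eta\ell_j<\bar c_j$ for all $j$, and put
\[
c'(x,a):=c(x,a)-\eta\sum_j\ell_ja^j+\eta\sum_{i,k}|q^{i,k}|,\qquad W(x):=\eta\sum_{i,k}(k+1)q^{i,k}.
\]
Along every trajectory, $c_t=c'_t+W(x_{t+1})-W(x_t)$ and $0\le W(x_N)\le\sum_{N\le t<N+\ell}c'_t$. So every policy has the same average cost for $c$ and $c'$. Moreover, if $u'$ solves the ACOE for $c'$, then $u'-W$ solves it for $c$.

We now allow arbitrary real $q^{i,k}$. The original state space is invariant under all actions, so it suffices to verify the assumptions of Theorem~\ref{thm:main} for the extended model with the cost $c'$.

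The eigenvalues of $F$ are $0$ or $1$, and Assumptions~(\textbf{C}) and~(\textbf{S}) hold. Let $P^i(x):=I^i+\sum_kq^{i,k}$ be the inventory position. If $F^\top p=p\ne0$, then $p\cdot x=\sum_i\pi_iP^i(x)$ and $p\cdot G_j=\pi_{i(j)}$ for some numbers $\pi_i$. Assumption~(\textbf{N}) holds with $p'\cdot x=P^i(x)$ for any $i$ with $\pi_i\ne0$.

It remains to verify Assumption~(\textbf{L}). Let $\psi$ order $\max\{-P^i(x),0\}$ units of item $i$ through one fixed option. The position after ordering, $Y^i_t=\max\{P^i(x_t),0\}$, is nonincreasing in $t$. The order at a time $t\ge1$ is at most $D^i_t$. Consequently,
\begin{equation}\label{sand}
Y^i_t-(D^i_{t+1}+\cdots+D^i_{t+\ell+1})\le I^i_{t+\ell+1}\le Y^i_t.
\end{equation}
Define
\[
H_i(y):=\max_{0\le s\le y}\bigl[h_i(s)+\E h_i(s-S^i)\bigr],\qquad f(x):=\sum_{i:\,P^i(x)>0}H_i(P^i(x)).
\]
We have $\E D^i<\infty$, because $h_i$ grows at least linearly. All orders outstanding at time $\ell+1$ were placed after time $0$. Hence~\eqref{sand} with $t=1$ and the convexity of $h_i$ give $\E^\psi_xc'_{\ell+1}\le b+f(x)$ for a constant $b$. Put
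\[
V(x):=\sum_{t=0}^{\ell}\E^\psi_xc'_t+\sum_{t=0}^\infty\E^\psi_xf(x_t).
\]
Then $c'(x,\psi(x))+\E^\psi_xV(x_1)=V(x)+\E^\psi_xc'_{\ell+1}-f(x)\le V(x)+b$.

To see that $V$ is finite and integrable, fix $y$, and let $x_0$ be either $y$ or $y-D_0$, where $D_0$ is an independent copy of $D$. The positions $Y^i_0$ are bounded. Since $\PR(D^i>0)>0$, the expected number of periods with $P^i(x_t)>0$ is finite. So the second sum has a finite mean. For $1\le t\le\ell$, we have $-C-(D^i_0+\cdots+D^i_t)\le I^i_t\le C$, and $I^i_{\ell+1}$ is bounded as in~\eqref{sand}. All orders have finite means. So the first sum also has a finite mean.
\end{proof}

In the next two problems, stabilizability reduces to an explicit necessary and sufficient condition. First, let $F$ be the identity matrix. The columns of $G$ may represent purchases, disposals, transfers between locations or accounts, and production of bundles. Demands may have either sign.

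\begin{theorem}\label{thm:net}
Let $F$ be the identity matrix, let Assumption~(\textbf{C}) hold, and let $c(x,a)\le C(1+|x|+|a|)^k$ and $\E|D|^{k+1}<\infty$ for some $k\ge1$. Suppose that $D$ is not concentrated on an affine hyperplane.
\begin{enumerate}[(i)]
\item If $\E D$ is an interior point of $G\A$, then a stationary average-cost optimal policy exists. If Assumption~(\textbf{S}) also holds, then the ACOE has a nonnegative continuous solution.
\item Otherwise, $w(x)=\infty$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a small $\delta>0$ there is a bounded stationary policy with $G\psi(x)-\E D=-\delta x/|x|$ for $x\ne0$. By Taylor's formula,
\[
\E|x+G\psi(x)-D|^{k+1}\le|x|^{k+1}-(k+1)\delta|x|^k+C(1+|x|^{k-1}).
\]
So~\eqref{lyap} holds with a large multiple of $|x|^{k+1}$. There are no equilibrium modes, and Theorems~\ref{thm:B} and~\ref{thm:main} apply.

(ii) There is $p\ne0$ with $p\cdot(Ga-\E D)\ge0$ for all $a\in\A$. Under every policy, $p\cdot x_t\ge p\cdot x_0+\sum_{i\le t}p\cdot(\E D-D_i)$. By the central limit theorem, $\E|x_t|\to\infty$, and~\eqref{lin} applies.
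\end{proof}

Finally, consider linear-quadratic control with fixed actuation costs. Recall that a pair of matrices $(F,G)$ is stabilizable if $F+GL$ has spectral radius less than $1$ for some matrix $L$. By the Hautus test, this holds if and only if $G^\top p\ne0$ for every eigenvector $p$ of $F^\top$ with $|\lambda|\ge1$.

\begin{theorem}\label{thm:lq}
Let $\A=\R^m$ and $c(x,a)=x^\top Qx+a^\top Ra+K(J(a))$, where $Q$ and $R$ are positive definite. Let $D$ have a finite covariance matrix $\Sigma$ such that $(F,\Sigma^{1/2})$ is stabilizable. Then the ACOE has a nonnegative continuous solution if and only if $(F,G)$ is stabilizable.
\end{theorem}

\begin{proof}
Assumptions~(\textbf{C}) and~(\textbf{S}) hold, since $\log(1+c)$ is Lipschitz in $x$ uniformly in $a$. The condition on $\Sigma$ means that $p\cdot D$ has positive variance for every eigenvector $p$ of $F^\top$ with $|\lambda|\ge1$. So there are no equilibrium modes, and Theorem~\ref{thm:main} applies.

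If $(F,G)$ is stabilizable, then $F+GL$ is a strict contraction in some norm $\|\cdot\|$. Inequality~\eqref{lyap} holds with $\psi(x)=Lx$ and a large multiple of $\|x\|^2$. Otherwise, $G^\top p=0$ for one of the above eigenvectors. Then $p\cdot x_{t+1}=\lambda\,p\cdot x_t-p\cdot D_{t+1}$ under every policy. The variance of $p\cdot x_t$ tends to infinity, so $w(x)=\infty$ and Assumption~(\textbf{L}) fails.
\end{proof}

\end{document}
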